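# A Gap in the Error Bound Exponents for the Generalized Linear Complementarity Problem over a Nonpolyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Hölder error bounds in the natural residual for solvable, strictly feasible, monotone linear complementarity problems over a pointed closed convex cone with interior. Polyhedral cones give the exponent 1. We prove that every other cone carries a generalized problem (GLCP) with no local error bound of exponent above 1/3, and a standard problem with none above √2 − 1. Both constants are best possible in every dimension at least three, and each smaller positive number is the optimal exponent of some cone. Standard problems with a symmetric matrix have no such gap, but a Lipschitz bound for all of them still forces the cone to be polyhedral. In dimension three we determine the valid exponents for every such cone.

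**Keywords** GLCP · Hölder error bound · Natural residual · Polyhedral cone

## 1 Introduction

An error bound estimates the distance to the solution set by a computable residual, and its exponent governs the speed of many algorithms [1]. For the generalized linear complementarity problem (GLCP) over a polyhedral cone [2], the natural residual gives a local bound with exponent 1, by the results of Robinson [3] and Luo and Tseng [4]. Global versions for monotone problems were studied in [5, 6]. Sun and Wang [7] proposed monotonicity and strict feasibility as the main conditions under which no square root term is needed.

Beyond polyhedral cones, the results known to us mostly concern particular cones or linear feasibility problems. Hölder bounds for conic feasibility are given in [8–10], and sufficient conditions for Lipschitz bounds in second-order cone complementarity in [11]. The closest work is that of Wang, Lourenço and Pong [12, Sect. 6.1]. They show that a cone is polyhedral if all its one-step facial residual functions can be taken with exponent 1. This leaves open whether a cone can be so close to polyhedral that all strictly feasible monotone problems over it have an exponent close to 1.

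We show that it cannot, and we find the exact obstruction. Consider pointed closed convex cones with interior in $\mathbb R^m$, $m\ge3$, and solvable, strictly feasible, monotone problems over them. The *optimal exponent* of a cone is the supremum of the exponents valid for all problems of a given class. Its possible positive values are as follows (Theorem 3.3).

| Class of problems | Positive optimal exponents |
|---|---|
| standard, symmetric matrix | $(0,1]$ |
| standard | $(0,\sqrt2-1]\cup\{1\}$ |
| generalized | $(0,1/3]\cup\{1\}$ |

In each class, the exponent 1 is valid exactly for polyhedral cones. That qualitative statement is a counterpart of the result in [12]. The main contributions are the two gaps, their sharpness, and a necessary and sufficient condition for each exponent when $m=3$ (Theorem 3.2).

## 2 Preliminaries

Let $\mathcal K\subset\mathbb R^m$, $m\ge3$, be a *proper* cone, that is, closed, convex, pointed and with nonempty interior. Its dual is $\mathcal K^\circ=\{v\mid u^\top v\ge0\ \forall u\in\mathcal K\}$. For $F(x)=Mx+p$ and $G(x)=Nx+q$ with $M,N\in\mathbb R^{m\times n}$, the GLCP asks for $x\in\mathbb R^n$ with
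$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad F(x)^\top G(x)=0. \tag{1}$$
Its solution set is $X^*$.

**Assumption 2.1**

- (A1) $x^\top M^\top Nx\ge0$ for all $x$, and $\binom MN$ has full column rank.
- (A2) Some $\hat x$ satisfies $F(\hat x)\in\operatorname{int}\mathcal K$ and $G(\hat x)\in\operatorname{int}\mathcal K^\circ$.
- (A3) $X^*\ne\emptyset$.

Let GLCP($\mathcal K$) be the class of problems satisfying Assumption 2.1. The subclass with $F(x)=x$ is LCP($\mathcal K$), and its subclass with symmetric $N$ is SLCP($\mathcal K$). With $\Pi_{\mathcal K}$ the projection onto $\mathcal K$, put
$$r(x)=\|F(x)-\Pi_{\mathcal K}(F(x)-G(x))\|,$$
$$\varphi(x)=\operatorname{dist}(F(x),\mathcal K)+\operatorname{dist}(G(x),\mathcal K^\circ)+(F(x)^\top G(x))_+ .$$

**Definition 2.1** An exponent $\gamma\in(0,1]$ is *admissible* for a problem if each solution has a neighborhood on which $\operatorname{dist}(x,X^*)\le c\,r(x)^\gamma$ for some $c$. It is admissible for a class if it is admissible for each member. The *optimal exponent* of a class is the supremum of its admissible exponents, or 0 if there are none.

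We use two classical results.

**Lemma 2.1** (Hoffman [13]) *If two polyhedra $P_1,P_2$ intersect, there is $c$ such that $\operatorname{dist}(z,P_1\cap P_2)\le c[\operatorname{dist}(z,P_1)+\operatorname{dist}(z,P_2)]$ for all $z$.*

**Lemma 2.2** (Klee [14]) *A compact convex set of dimension at least two is a polytope if all its two-dimensional sections through a fixed relative interior point are polygons.*

For pairs $z=(u,v)\in\mathbb R^m\times\mathbb R^m$ we write
$$\Gamma=\{(u,v)\in\mathcal K\times\mathcal K^\circ\mid u^\top v=0\},\qquad \Omega=\{(F(x),G(x))\mid x\in\mathbb R^n\},\qquad Z=\Gamma\cap\Omega,$$
and $\varepsilon(z)=\operatorname{dist}(z,\Omega)$, $d(z)=\operatorname{dist}(z,Z)$. Along a sequence, $A\lesssim B$ means $A=O(B)$, and $A\asymp B$ means that both $A\lesssim B$ and $B\lesssim A$. We often omit the sequence index. Throughout, $\sigma=1/\gamma$.

## 3 Main Result

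We begin by restating admissibility in geometric and in global form. The boundedness argument follows [7, Theorem 3.2], and the addition of a term such as $\varphi$ follows [5].

**Lemma 3.1** *Under Assumption 2.1, $X^*$ is compact and the following are equivalent.*

1. *$\gamma$ is admissible.*
2. *No sequence in $\Gamma\setminus Z$ converging to a point of $Z$ satisfies $\varepsilon=o(d^\sigma)$.*
3. *There is $\eta$ such that $\operatorname{dist}(x,X^*)\le\eta[r(x)^\gamma+\varphi(x)]$ for all $x\in\mathbb R^n$.*

*Proof* Let $z=(u,v)=(F(x),G(x))$. By (A1), $x\mapsto z$ is an affine bijection onto $\Omega$, so $\operatorname{dist}(x,X^*)\asymp d(z)$. By Moreau's decomposition, $(\Pi_{\mathcal K}(u-v),\Pi_{\mathcal K^\circ}(v-u))$ lies in $\Gamma$ at distance $\sqrt2\,r(x)$ from $z$. Also, $r$ is a Lipschitz function of $z$ that vanishes on $\Gamma$. Hence $r(x)\asymp\operatorname{dist}(z,\Gamma)$.

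So statement 1 fails exactly when some sequence in $\Omega\setminus Z$ converging to a point of $Z$ has $\operatorname{dist}(z,\Gamma)=o(d^\sigma)$. Passing to nearest points in $\Gamma$, or back to nearest points in $\Omega$, changes $d$ by $o(d)$. Thus 1 and 2 are equivalent.

Let $(\hat u,\hat v)=(F(\hat x),G(\hat x))$. Monotonicity gives $u^\top\hat v+\hat u^\top v\le u^\top v+\hat u^\top\hat v$. By (A2), the left side is at least $\delta\|z\|-c\,\varphi(x)$ for some constants $\delta,c>0$. Therefore $\|x\|\lesssim1+\varphi(x)$, and both $X^*$ and $\{\varphi\le1\}$ are compact. On $\{\varphi>1\}$ we get $\operatorname{dist}(x,X^*)\lesssim\varphi(x)$. On $\{\varphi\le1\}$, statement 1 gives $\operatorname{dist}(x,X^*)\lesssim r(x)^\gamma$ by compactness. So 1 implies 3.

Finally, $\varphi$ is a locally Lipschitz function of $z$ that vanishes on $\Gamma$. Hence $\varphi\lesssim r$ on bounded sets, and 3 implies 1. □

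The next estimate is a form of the usual monotonicity argument [15].

**Lemma 3.2** *Let $z=(u,v)\in\Gamma$, $\tilde z=(\tilde u,\tilde v)\in Z$ and $D=\|z-\tilde z\|$. Then*
$$u^\top\tilde v+\tilde u^\top v\le\varepsilon(z)D. \tag{2}$$
*For a problem in* SLCP($\mathcal K$), *also $\|v-\tilde v\|^2\le c\,\varepsilon(z)D$, where $c$ depends only on $N$.*

*Proof* Put $Q(u,v)=u^\top v$, and let $z'=(u',v')$ be the projection of $z$ onto $\Omega$. Then $\|z'-\tilde z\|\le D$, so
$$Q(z'-\tilde z)-Q(z-\tilde z)\le\tfrac12\|z'-z\|\,\|z'+z-2\tilde z\|\le\varepsilon(z)D.$$
Both $Q(z'-\tilde z)$ and $-Q(z-\tilde z)=u^\top\tilde v+\tilde u^\top v$ are nonnegative, so each is at most $\varepsilon(z)D$. In the symmetric case, use $\|v'-\tilde v\|^2\le\|N\|\,Q(z'-\tilde z)$ and $\|v-v'\|^2\le\varepsilon(z)^2\le\varepsilon(z)D$. □

We now show that counterexamples may be constructed in dimension three.

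**Lemma 3.3** *Let $W$ be a three-dimensional subspace meeting $\operatorname{int}\mathcal K^\circ$, and let $P$ be the orthogonal projector onto $W$. Then $C=P\mathcal K$ is a proper cone in $W$.*

*Each problem in one of the three classes over $C$ lifts to a problem in the same class over $\mathcal K$. Every sequence in $\Gamma_C$ converging to a point of $Z_C$ has a subsequence that lifts to a sequence in $\Gamma$ converging to a point of $Z$, with the same $\varepsilon$ and no smaller $d$.*

*If $\mathcal K$ is not polyhedral, $W$ can be chosen so that $C$ is not polyhedral.*

*Proof* Take $e\in W\cap\operatorname{int}\mathcal K^\circ$. For $u\in\mathcal K$ we have $\|u\|\lesssim e^\top u=e^\top Pu$. Hence $C$ is closed and pointed, and bounded subsets of $C$ have bounded preimages in $\mathcal K$. The dual of $C$ in $W$ is $W\cap\mathcal K^\circ$. The interiors of these two cones in $W$ are $P(\operatorname{int}\mathcal K)$ and $W\cap\operatorname{int}\mathcal K^\circ$.

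Given maps $F_C,G_C$ with values in $W$, define
$$F(\xi,w)=F_C(\xi)+w,\qquad G(\xi,w)=G_C(\xi),\qquad w\in W^\perp.$$
Then $\Omega=\{(u,v)\mid v\in W,\ (Pu,v)\in\Omega_C\}$, and $u^\top v=(Pu)^\top v$ for $v\in W$. Assumption 2.1 and the class are therefore preserved, and $Z=\{(u,v)\mid u\in\mathcal K,\ (Pu,v)\in Z_C\}$. Lift the first components of the given sequence to $\mathcal K$ and pass to a convergent subsequence. The assertions about $\varepsilon$ and $d$ follow from these descriptions of $\Omega$ and $Z$.

For the last claim, fix $e\in\operatorname{int}\mathcal K^\circ$ and apply Lemma 2.2 to a compact base of $\mathcal K^\circ$ through $e$. This gives $W\ni e$ for which $W\cap\mathcal K^\circ$, and hence $C$, is not polyhedral. □

The exponents will be expressed through four quantities attached to the boundary of the cone.

**Definition 3.1** Consider pairs of unit vectors $(a_k,b_k)\in\Gamma$ converging to $(a,b)$. The sequence is *flat* if infinitely many of its terms lie in one product $P_1\times P_2\subset\Gamma$ of polyhedral cones. Otherwise it is *curved*. Put
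$$t=\|a_k-a\|,\qquad\theta=\|b_k-b\|,\qquad h=a_k^\top b,\qquad g=a^\top b_k .$$
The cone $\mathcal K$ is *regular* if every curved sequence has the following properties.

- (R1) $t\theta\lesssim h+g$.
- (R2) If $\nu\in\mathcal K^\circ$, $\nu^\top a=0$ and $\nu^\top a_k=o(t)$, then $\nu\in\mathbb R_+b$. The same holds with $(\mathcal K^\circ,a,b,t)$ replaced by $(\mathcal K,b,a,\theta)$.

Subsequences of curved sequences are curved. A polyhedral cone has no curved sequence, because $\Gamma$ is then a finite union of products of faces.

For $m=3$, let $B$ be a compact base of $\mathcal K$. A *bend* is a boundary point of $B$, together with a direction along the boundary in which the boundary does not begin with a segment. A nonpolyhedral cone has a bend, at an accumulation point of the extreme points of $B$.

A change of coordinates $(u,v)\mapsto(Tu,T^{-\top}v)$ preserves the three classes and statement 2 of Lemma 3.1. It alters $t,\theta,h,g$ only by bounded factors. In the plane of $B$, put the origin at the bend, one axis along its one-sided tangent, and the other through an interior point. Then
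$$\mathcal K=\{\rho(1,s,y)\mid\rho\ge0,\ (s,y)\in B\},\qquad B\subset\{y\ge0\},\qquad(0,y_0)\in\operatorname{int}B .$$
For small $s>0$, the lower boundary of $B$ is the graph of a convex function $H$ with $0<H(s)=o(s)$. All points of $B$ with $s>0$ have $y>0$. A vector $v$ lies in $\mathcal K^\circ$ if and only if $v_1+v_2s+v_3y\ge0$ on $B$, and it is interior if and only if this inequality is strict on $B$.

For small $t>0$ and $\theta\in\partial H(t)$, define
$$h=H(t),\qquad g=t\theta-h,\qquad \mathbf a=(1,t,h),\qquad\mathbf b=(g,-\theta,1). \tag{3}$$
Then $(\mathbf a,\mathbf b)\in\Gamma$, $0<h\le t\theta$, $0\le g\le t\theta$, and $\theta\to0$ as $t\to0$.

**Lemma 3.4** *Let $m=3$. After normalization, every sequence (3) with $t\to0$ is curved, and its $t,\theta,h,g$ agree with those of Definition 3.1 up to bounded factors. Every curved sequence, apart from finitely many terms, is the union of at most two such sequences. Every proper cone in $\mathbb R^3$ is regular.*

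*Proof* The limit of (3) is $a=(1,0,0)$, $b=(0,0,1)$. The comparison of the four quantities follows from $h=o(t)$ and $g=o(\theta)$. If infinitely many terms lay in $P_1\times P_2\subset\Gamma$, then $b\in P_2$. Those terms would have $h=0$, which is impossible.

Conversely, consider a curved sequence. Proper faces in $\mathbb R^3$ are polyhedral. So only finitely many $a_k$ equal $a$, and only finitely many lie on a boundary segment of the base issuing from $a$. The others approach $a$ along one of at most two bends, and so have the form (3).

Property (R1) follows from $h+g=t\theta$. If $\nu_1=0$ and $\nu^\top\mathbf a=o(t)$, then $\nu_2=0$. If $\nu_3=0$ and $\nu^\top\mathbf b=o(\theta)$, then again $\nu_2=0$. This proves (R2). □

Each bend produces four test problems. The first is modeled on the familiar example of a disc and a tangent line.

**Lemma 3.5** *At a bend, the following problems satisfy Assumption 2.1 and belong to the stated classes. As $t\to0$, the stated points $z\in\Gamma$ converge to a point of $Z$ and satisfy the stated estimates.*

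| | Class | Data | $z$ | $d\ge$ | $\varepsilon\le$ |
|---|---|---|---|---|---|
| T1 | SLCP | $G(x)=(x_1-1,\,0,\,x_3)$ | $(\mathbf a,h\mathbf b)$ | $t$ | $2h\theta$ |
| T2 | LCP | $G(x)=(x_2,\,-x_1,\,1)$ | $(\theta\mathbf a,\mathbf b)$ | $\theta$ | $h$ |
| T3 | LCP | $G(x)=(x_1-1,\,-x_3,\,x_2)$ | $(\mathbf a,t\mathbf b)$ | $t$ | $2g$ |
| T4 | GLCP | $F(x)=(x_1-0,\,0,\,x_3-1)$, $G(x)=x$ | $(g\mathbf a,\mathbf b)$ | $\theta$ | $2gt$ |

*Proof* Condition (A1) is clear in each case. We may assume $t,\theta\le1$.

T1. This is the optimality system for minimizing $(x_1-1)^2+x_3^2$ over $\mathcal K$. Its solutions are the points $(1,s,0)\in\mathcal K$. They include $(1,0,0)$ and all have $s\le0$. The point $2(1,0,y_0)$ is strictly feasible. Finally, $h\mathbf b-G(\mathbf a)=h(g,-\theta,0)$.

T2. Here $x^\top G(x)=x_3$, so a solution has the form $x=\rho(1,s,0)$ with $s\le0$. Suppose $\rho>0$. Testing $G(x)=(\rho s,-\rho,1)$ at the origin of $B$ gives $s=0$. Testing at $(s',H(s'))$ then gives $H(s')\ge\rho s'$, which fails for small $s'>0$. So $X^*=\{0\}$.

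Choose $(s_1,y_1)\in\operatorname{int}B$ with $s_1>0$. The function $\rho(s_1-s)+y$ is positive on $B$ for small $\rho>0$, because $y$ has a positive minimum on $B\cap\{s\ge s_1\}$. Thus $\rho(1,s_1,y_1)$ is strictly feasible. Finally, $G(\theta\mathbf a)-\mathbf b=(h,0,0)$.

T3. Here $x^\top G(x)=x_1(x_1-1)$, and $G(0)\notin\mathcal K^\circ$. So a solution has the form $x=(1,s,y)$ with $(0,-y,s)\in\mathcal K^\circ$. Testing at $(0,y_0)$ gives $s\ge0$. Testing at $(s',H(s'))$ with $s'\to0$ gives $y=0$, and hence $s=0$. So $X^*=\{(1,0,0)\}$.

The point $2(1,s_1,y_1)$ is strictly feasible when $(s_1,y_1)\in\operatorname{int}B$ is close to the origin. Finally, $t\mathbf b-G(\mathbf a)=(tg,-g,0)$.

T4. This is the optimality system for minimizing $x_1^2+(x_3-1)^2$ over $\mathcal K^\circ$. Its solutions are the points $(0,\beta,1)\in\mathcal K^\circ$. They include $(0,0,1)$, and all have $\beta\ge0$ because $H(s)=o(s)$. The point $(1,0,1+y_0)$ is strictly feasible. Finally, $g\mathbf a-F(\mathbf b)=g(0,t,h)$.

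In each case, the description of the solutions gives the bound on $d$, and the last identity gives the bound on $\varepsilon$. □

For a regular cone, the behaviors seen in these four problems are the only obstructions. Consider the following conditions on a curved sequence:
$$\text{(C1)}\ \ t^\sigma\lesssim h\theta,\qquad\text{(C2)}\ \ (t+\theta)^\sigma\lesssim\min\{h,g\},\qquad\text{(C3)}\ \ \theta^\sigma\lesssim gt .$$

**Theorem 3.1** *Let $\mathcal K\subset\mathbb R^m$ be a regular proper cone and let $\sigma\ge1$. Then $1/\sigma$ is admissible*

1. *for* SLCP($\mathcal K$), *if every curved sequence satisfies* (C1);
2. *for* LCP($\mathcal K$), *if every curved sequence satisfies* (C1) *and* (C2);
3. *for* GLCP($\mathcal K$), *if every curved sequence satisfies* (C1), (C2) *and* (C3).

*Proof* Suppose otherwise. By Lemma 3.1, there is a sequence $z=(u,v)\in\Gamma\setminus Z$ converging to $\bar z=(\bar u,\bar v)\in Z$ with $\varepsilon=o(d^\sigma)$. In particular, $\varepsilon=o(d)$. We pass to subsequences freely, and we seek the contradiction $d^\sigma\lesssim\varepsilon$.

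*Step 1: reduction to a curved sequence.* If $\bar z=0$, then $\Omega$ is a subspace and $Z$ is a compact cone, so $Z=\{0\}$. Homogeneity and compactness then give $d\lesssim\varepsilon$ on $\Gamma$. Hence $\bar z\neq0$.

Whenever $\bar v=0$, put $\Omega_0=\{w\mid(w,0)\in\Omega\}$, and let $u'$ be the projection of $u$ onto $\Omega_0$. Lemma 2.1 gives
$$\|u-u'\|\lesssim\varepsilon+\|v\|. \tag{4}$$

Suppose $u\in\operatorname{int}\mathcal K$ along the sequence. Then $v=0$, and $u'\notin\mathcal K$ eventually, since otherwise $d\lesssim\varepsilon$. Replace $u$ by the point where the segment $[u,u']$ meets $\partial\mathcal K$. This moves $z$ by $O(\varepsilon)$ and preserves $\varepsilon=o(d^\sigma)$. The case $v\in\operatorname{int}\mathcal K^\circ$ is symmetric.

We may therefore assume $u\in\partial\mathcal K$ and $v\in\partial\mathcal K^\circ$. Write $z=(\rho a_k,\lambda b_k)$ with $\rho,\lambda\ge0$ and unit vectors $(a_k,b_k)\in\Gamma$, choosing a supporting normal if one component of $z$ vanishes. We may assume $(a_k,b_k)\to(a,b)$, $\rho\to\bar\rho$ and $\lambda\to\bar\lambda$.

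If this sequence is flat, infinitely many $z$ lie together with $\bar z$ in one polyhedral subset of $\Gamma$. Lemma 2.1 then gives $d\lesssim\varepsilon$. So the sequence is curved.

Let $\tilde z=(\tilde\rho a,\tilde\lambda b)$ be the point of $\Omega\cap(\mathbb R_+a\times\mathbb R_+b)\subset Z$ nearest to $z$, and put $D=\|z-\tilde z\|$. Then $d\le D\le\|z-\bar z\|$, so $\tilde z\to\bar z$ and $\varepsilon=o(D)$. Lemmas 2.1 and 3.2 give
$$D\lesssim\rho t+\lambda\theta,\qquad\rho\tilde\lambda h+\tilde\rho\lambda g\le\varepsilon D. \tag{5}$$

*Step 2: $\bar\rho>0$ and $D\lesssim\lambda$.* By (5), $g\lesssim\varepsilon$ and $D\lesssim t+\theta$. Condition (C2) gives $D^\sigma\lesssim\varepsilon$.

*Step 3: $\bar\rho>0$ and $\lambda=o(D)$.* Now $\bar v=0$, and (5) gives
$$D\lesssim t,\qquad\varepsilon+\lambda=o(t). \tag{6}$$

Suppose first that $\Omega_0$ contains the center $w$ of a ball of radius $\delta>0$ in $\mathcal K$. Applying (2) to the solution $(w,0)$ gives $\lambda\lesssim\varepsilon$. By (4), $\kappa:=\|u-u'\|\lesssim\varepsilon$. The point $(\delta u'+\kappa w)/(\delta+\kappa)$ lies in $\mathcal K\cap\Omega_0$, within $O(\kappa)$ of $u$. Thus $d\lesssim\varepsilon$.

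Otherwise $\Omega_0$ misses $\operatorname{int}\mathcal K$ and contains $\bar u\in\mathcal K$. By separation, some nonzero $\nu\in\mathcal K^\circ$ is orthogonal to $\Omega_0$. Then $\nu^\top a=0$, and $\nu^\top a_k\lesssim\varepsilon+\lambda=o(t)$ by (4) and (6). Property (R2) makes $\nu$ a multiple of $b$. Therefore
$$\Omega_0\subset b^\perp,\qquad h\lesssim\varepsilon+\lambda. \tag{7}$$

Let $(\rho_0a,0)$ be the point of $\Omega\cap(\mathbb R_+a\times\{0\})$ nearest to $z$, and put $\tau=u'-\rho_0a$. Then $\rho_0\to\bar\rho$ and $\tau^\top b=0$. By Lemma 2.1, (4) and (6), $\|\tau\|\lesssim t$.

The vector $(\tau,0)$ is a direction of $\Omega$. For any $(u'',v'')\in\Omega$, monotonicity gives $(u''-\bar u+s\tau)^\top v''\ge0$ for all real $s$, so $\tau^\top v''=0$. Consequently $|\tau^\top v|\lesssim t\varepsilon$. On the other hand, by (4),
$$\begin{aligned}\tau^\top v=\lambda\,\tau^\top(b_k-b)&=\lambda(\rho a_k-\rho_0a)^\top(b_k-b)+O((\varepsilon+\lambda)\lambda\theta)\\&=-\lambda(\rho h+\rho_0g)+o(t)\,\lambda\theta .\end{aligned}$$
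With (R1), this yields $\lambda t\theta\lesssim t\varepsilon+o(t)\lambda\theta$, so $\lambda\theta\lesssim\varepsilon$. Now (7) gives $h\theta\lesssim\varepsilon$. By (6) and (C1), $D^\sigma\lesssim\varepsilon$.

*Step 4: the three classes.* Steps 2 and 3 cover $\bar\rho>0$. If $\bar\rho=0$, then $\bar\lambda>0$, and we exchange $u$ with $v$ and $\mathcal K$ with $\mathcal K^\circ$. This preserves (C2) and exchanges (C1) with (C3). Part 3 follows.

For a problem in LCP($\mathcal K$), the set $\Omega$ is the graph of an affine function of $u$. If $\bar\rho=0$, then $D\le\|z-\bar z\|\lesssim\varepsilon+\rho$, and so $D\lesssim\rho$. Only the exchanged form of Step 2 occurs, and (C3) is not used. Part 2 follows.

For a problem in SLCP($\mathcal K$), Lemma 3.2 shows that all points of $Z$ have second component $\bar v$, and that $\|v-\bar v\|=o(D)$. Lemma 2.1, applied to $\Omega$ and $\mathbb R_+a\times\{\bar v\}$, then gives $D\lesssim\rho t$. If $\bar\lambda>0$, then (5) gives $h\lesssim\varepsilon t$, and (C1) gives $D^\sigma\lesssim\varepsilon$. If $\bar\lambda=0$, we are in Step 3, which uses only (C1). Part 1 follows. □

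**Theorem 3.2** *For every proper cone in $\mathbb R^3$, each of the three conditions in Theorem 3.1 is necessary and sufficient.*

*Proof* Sufficiency follows from Lemma 3.4 and Theorem 3.1. For necessity, it is enough by Lemma 3.4 to consider sequences (3), and we apply Lemmas 3.1 and 3.5.

Problem T1 gives (C1), and T4 gives (C3). For LCP($\mathcal K$), problems T1, T2 and T3 give $t^\sigma\lesssim h$, $\theta^\sigma\lesssim h$ and $t^\sigma\lesssim g$, respectively.

It remains to show $\theta^\sigma\lesssim g$. Choose $s\in(0,t]$ with $\theta/2\in\partial H(s)$. Then $H(s)\le s\theta/2$, and convexity gives $g\ge\theta s-H(s)\ge H(s)$. Applying T2 to the sequence $(s,\theta/2)$ gives $H(s)\gtrsim\theta^\sigma$. This proves (C2). □

The extremal cones are polyhedral away from a single ray. Fix $\alpha>1$. Let $\psi$ be the convex function on $[0,1]$ that equals $s^\alpha$ at $0$ and at the points $2^{-j}$, $j\ge0$, and is linear between consecutive such points. Put
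$$B_\alpha=\{(\tau,y)\in\mathbb R^{m-2}\times\mathbb R\mid\|\tau\|_\infty\le1,\ \psi(\|\tau\|_\infty)\le y\le1\},\qquad\mathcal K_\alpha=\mathbb R_+(\{1\}\times B_\alpha).$$

**Lemma 3.6** *For each $m\ge3$, the optimal exponents of* SLCP($\mathcal K_\alpha$), LCP($\mathcal K_\alpha$) *and* GLCP($\mathcal K_\alpha$) *are admissible. They equal, respectively,*
$$\frac1{2\alpha-1},\qquad\min\Big\{\frac1{2\alpha-1},\ \frac{\alpha-1}{\alpha}\Big\},\qquad\min\Big\{\frac1{2\alpha-1},\ \frac{\alpha-1}{\alpha+1}\Big\}. \tag{8}$$

*Proof* Near each boundary point other than the origin, $B_\alpha$ coincides with a polytope. So every curved sequence has $a=(1,0,0)$, where the middle zero lies in $\mathbb R^{m-2}$. Since $0<\psi(s)=o(s)$, the only unit normal at $a$ is $b=(0,0,1)$, and $b$ exposes the ray through $a$. This proves (R2).

Up to normalization, all late terms of a curved sequence have the form
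$$a_k=(1,\tau,\psi(s)),\qquad b_k=(s\xi-\psi(s),\,-\vartheta,\,1),$$
where $s=\|\tau\|_\infty>0$, $\xi=\|\vartheta\|_1\in\partial\psi(s)$ and $\vartheta^\top\tau=s\xi$. On a dyadic interval $[s_0,2s_0]$, the function $\psi$ has slope $(2^\alpha-1)s_0^{\alpha-1}$ and intercept $-(2^\alpha-2)s_0^\alpha$. At a breakpoint, the slope and intercept of a supporting line lie between those of the adjacent pieces. Hence
$$\theta\asymp t^{\alpha-1},\qquad h\asymp g\asymp t^\alpha. \tag{9}$$
This proves (R1), so $\mathcal K_\alpha$ is regular.

Under (9), condition (C1) means $\sigma\ge2\alpha-1$. Condition (C2) means $\sigma\ge\max\{\alpha,\alpha/(\alpha-1)\}$. Condition (C3) means $\sigma\ge(\alpha+1)/(\alpha-1)$. Theorem 3.1 shows that the exponents (8) are admissible.

For $m=3$ they are optimal by Theorem 3.2. For $m>3$, project onto the coordinates $(u_1,u_2,u_m)$. This subspace contains the interior point $(1,0,0)$ of $\mathcal K_\alpha^\circ$, and the image is the three-dimensional $\mathcal K_\alpha$. Lemmas 3.1 and 3.3 give optimality. □

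We can now prove the main theorem.

**Theorem 3.3** *Let $\mathcal K\subset\mathbb R^m$, $m\ge3$, be a proper cone.*

1. *If $\mathcal K$ is polyhedral, the exponent $1$ is admissible for* GLCP($\mathcal K$).
2. *If $\mathcal K$ is not polyhedral, then*
   - (a) *some problem in* SLCP($\mathcal K$) *does not admit the exponent $1$;*
   - (b) *some problem in* LCP($\mathcal K$) *admits no exponent above $\sqrt2-1$;*
   - (c) *some problem in* GLCP($\mathcal K$), *with $n=m$, admits no exponent above $1/3$.*
3. *In each dimension $m\ge3$, the positive optimal exponents of the three classes, as $\mathcal K$ varies, form exactly the sets*
$$(0,1],\qquad(0,\sqrt2-1]\cup\{1\},\qquad(0,1/3]\cup\{1\}.$$
*Each of these values is both optimal and admissible for some cone.*

*Proof* Part 1 is known [3, 4]. It also follows from Theorem 3.1, since there are no curved sequences.

For part 2, Lemma 3.3 reduces the claims to a nonpolyhedral cone in $\mathbb R^3$. Take a bend and a sequence (3) with $t\to0$. Since $h,g\le t\theta$, Lemma 3.5 gives
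$$\text{T1: }\ \varepsilon\le2t\theta^2,\ d\ge t;\qquad\text{T2: }\ \varepsilon\le t\theta,\ d\ge\theta;\qquad\text{T4: }\ \varepsilon\le2t^2\theta,\ d\ge\theta .$$

(a) Problem T1 has $\varepsilon=o(d)$.

(b) If $\theta\le t^{1/\sqrt2}$ infinitely often, then T1 has $\varepsilon\le2d^{1+\sqrt2}$ along a subsequence. Otherwise $t\le\theta^{\sqrt2}$ eventually, and T2 has $\varepsilon\le d^{1+\sqrt2}$. Note that $1/(1+\sqrt2)=\sqrt2-1$.

(c) If $\theta\le t$ infinitely often, then T1 has $\varepsilon\le2d^3$ along a subsequence. Otherwise T4 has $\varepsilon\le2d^3$ eventually.

In each case Lemma 3.1 gives the claim.

For part 3, parts 1 and 2 show that the optimal exponents lie in the stated sets and that $1$ occurs. The first number in (8) covers $(0,1)$ as $\alpha$ ranges over $(1,\infty)$. The second equals $1/(2\alpha-1)$ for $\alpha\ge1+1/\sqrt2$, and so covers $(0,\sqrt2-1]$. The third equals $1/(2\alpha-1)$ for $\alpha\ge2$, and so covers $(0,1/3]$. □

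Two examples show what the results say about familiar cones.

**Example 3.1** Let $\mathcal K$ be proper, semialgebraic and not polyhedral. The nonpolyhedral cone $C$ of Lemma 3.3 is then semialgebraic. The boundary of its base consists of finitely many points and analytic arcs, and not all the arcs are straight. At a point of nonzero curvature we have $\theta\asymp t$, so T1 has $\varepsilon\lesssim d^3$. All three optimal exponents are therefore at most $1/3$. In particular, a cone with optimal exponent $\sqrt2-1$ cannot be semialgebraic.

For the Lorentz cone, $t=\theta$ and $h=g=t^2/2$, and each nonzero boundary point has a unique unit normal. Theorem 3.1 applies with $\sigma=3$. So all three optimal exponents equal $1/3$, the best value among nonpolyhedral semialgebraic cones.

**Example 3.2** Let $\mathcal K=\{u\in\mathbb R^3\mid u_1\ge(|u_2|^\alpha+|u_3|^\alpha)^{1/\alpha}\}$ with $1<\alpha<\infty$. The bends at the four axis points satisfy (9), and all other bends satisfy (9) with $\alpha$ replaced by $2$. By Theorem 3.2, the optimal exponents are the minima of $1/3$ and the numbers (8). For $\alpha=4/3$ they are $1/3$, $1/4$ and $1/7$, so the three classes differ over one cone.

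Two comments on the formulation are in order. First, the negative results hold for every residual that is a locally Lipschitz function of $(F(x),G(x))$ vanishing on $\Gamma$. Any such residual is $O(r(x))$ on bounded sets.

Second, the term $\varphi$ in Lemma 3.1 cannot be dropped, even for an orthant. In one dimension, take $\mathcal K=\mathbb R_+$, $F(x)=x$ and $G(x)=1$. Then $X^*=\{0\}$, while $r(x)=1$ for all $x\ge1$. These data satisfy the hypotheses of [7, Theorem 3.4], so the global bound stated there needs an additional term of this kind. Lemma 3.1 and Theorem 3.3 supply such a bound for proper polyhedral cones.

## 4 Conclusions and Discussions

For solvable, strictly feasible, monotone problems over proper cones, the Lipschitz error bound characterizes polyhedrality. When polyhedrality is lost, the worst-case exponent drops at once to at most $\sqrt2-1$ for standard problems and at most $1/3$ for generalized ones. Neither number can be lowered.

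The gap also limits algorithms. Apply the proximal point method with a fixed parameter to the problem in Theorem 3.3(2b), starting from the first component of one of the points $z$ in its proof. The starting distance to $X^*$ is comparable to $d$. The first step has length $O(\varepsilon)$, and later steps are no longer, because the resolvent is nonexpansive. Halving the distance therefore takes at least a constant times $d^{-\sqrt2}$ steps. So over every nonpolyhedral proper cone, this method has no uniform local linear rate on some strictly feasible monotone problem.

The exact criterion of Theorem 3.2 is proved only in dimension three. In higher dimensions, Theorem 3.1 gives a sufficient condition for regular cones, and Lemma 3.3 gives necessary conditions. An exact criterion for cones with nonpolyhedral proper faces, such as products of arbitrary three-dimensional cones, remains to be found.
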